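# ONE ATOM FROM EACH DICTIONARY: GREEDY UNMIXING UP TO THE UNIQUENESS LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what a greedy algorithm gains by selecting one atom from each of two dictionaries at every iteration, as *Unmixing Matching Pursuit* (UnmixMP) [1] does. For two orthonormal bases with coherence $\mu$, a decomposition with fewer than $1/\mu$ atoms is unique, but basis pursuit and orthogonal matching pursuit are only guaranteed to find it below $0.914/\mu$. We prove that UnmixMP closes this gap exactly, with no parameter to tune. Any fixed fraction of the limit remains attainable from $\mathcal O(K\log N)$ noisy Gaussian measurements of a $K$-sparse mixture, taken through any nonconstant, nondecreasing, Lipschitz nonlinearity. In contrast, neither a convex penalty fixed in advance nor greedy selection from the pooled dictionary can improve the constant $0.914$.

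***Index Terms***— Unmixing, greedy pursuit, uncertainty principle, nonlinear measurements

## 1. INTRODUCTION

Unmixing is the task of recovering two signals $u,v\in\mathbb R^N$ from information about their sum $z=u+v$. It becomes well posed when $u$ and $v$ are combinations of few atoms, say $k$ and $s$, from dissimilar dictionaries $\Phi$ and $\Psi$. For orthonormal bases with coherence $\mu$, the uncertainty principle of Elad and Bruckstein [3] shows that there is at most one decomposition with $k+s<1/\mu$.

We work in the observation model of [1], [2]:

$$y=h(A(u+v))+e. \tag{1}$$

Here $A\in\mathbb R^{m\times N}$ is known, the known function $h$ acts entrywise, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. The case $A=I$, $h(t)=t$, $e=0$ is called *direct observation*.

Tran, Rangamani, Chin and Tran [1] proposed UnmixMP for this model. Orthogonal matching pursuit (OMP) takes the best atom overall. UnmixMP takes the best atom of each dictionary, however poor one of the two may be, and never discards an atom. This looks wasteful, since it forces wrong selections whenever $k\ne s$. We ask how the rule affects the number of atoms that can be separated.

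**Our contributions:** We show that the rule is optimal in terms of coherence and total sparsity. Under direct observation, UnmixMP recovers every mixture with $k+s<1/\mu$ in at most $k+s$ iterations. Under model (1), it handles $k+s\le K\le(1-\epsilon)/\mu$ with $\mathcal O(\epsilon^{-3}K\log N)$ measurements. This includes ReLU measurements, a case left open in [1]. Both results extend to redundant dictionaries. We then prove that $\sqrt2-\frac12\approx0.914$ is a barrier for every convex penalty chosen independently of the bases and the signal. It is also a barrier for OMP with any fixed number of atoms per iteration, however long it runs.

**Related Work:** Basis pursuit [3] and OMP [5] succeed when $k+s<(\sqrt2-\frac12)/\mu$, and Feuer and Nemirovski [4] showed that this is tight for basis pursuit. It is the best published total-sparsity guarantee we know for an efficient algorithm and an arbitrary pair of bases. Kuppinger, Durisi and Bölcskei [6] extended the uniqueness and recovery thresholds to general pairs of dictionaries, again with a gap between them. Dragotti and Lu [7] list all decompositions with $k+s<\sqrt2/\mu$ for the Fourier and canonical bases. Their method extends to other structured pairs, but needs a basis with local atoms and does not treat model (1).

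For model (1), the guarantees in [1], [2] require a restricted condition number close to one and a derivative $h'$ bounded away from zero. Takbiri [8] treats nonconvex penalties for smooth $h$ when $k+s\le1/(32\mu)$. Recovery of a single sparse signal from ReLU measurements is studied in [9], [10].

Our proofs borrow several ideas. That a pursuit can survive wrong selections, or make progress with one correct atom per batch, is known under restricted isometry assumptions [11], [12]. Treating a nonlinearity as a rescaling plus noise follows [13], and successive conditioning of a Gaussian matrix is familiar from [14]. Optimality of the $\ell_1$ norm among convex penalties was proved for criteria based on restricted isometry in [15].

**Notation:** The matrix $D=[\Phi\ \Psi]$ has $M$ unit-norm columns $d_i$. We write $z=Dx$, where $x=(x_1,x_2)$, $u=\Phi x_1$ and $v=\Psi x_2$. The support of $x$ is $\Lambda$, so $|\Lambda|=k+s$. The rows of $A$ are $a_j^T$. We denote by $D_\Omega$ the columns indexed by $\Omega$, and by $\mathcal P_V$ and $\mathcal P_V^\perp$ the projections onto a subspace $V$ and its orthogonal complement. Unmarked norms are Euclidean.

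## 2. THE UNMIXMP ALGORITHM

We measure coherence between individual atoms, as in [3], [6].

**Definition 1.** Let $0\le\nu\le\mu$ and $\mu>0$. The dictionaries are *$(\mu,\nu)$-incoherent* if $|\langle d_i,d_j\rangle|\le\mu$ for atoms of different dictionaries, and $|\langle d_i,d_j\rangle|\le\nu$ for distinct atoms of the same dictionary. Their *uniqueness limit* is

$$K_*=\frac{1+\nu}{\mu+\nu}. \tag{2}$$

We assume this property throughout. The number $K_*$ is the uniqueness threshold of [6, Eq. (11)], and equals $1/\mu$ for orthonormal bases.

Let $\Gamma$ be an antiderivative of $h$. UnmixMP uses the loss of [2],

$$F(w)=\frac1m\sum_{j=1}^m\left(\Gamma(a_j^Tw)-y_j\,a_j^Tw\right),$$

which is convex when $h$ is nondecreasing.

> **Algorithm 1** UnmixMP [1]
>
> **Input:** $y,A,h,\Phi,\Psi$, and optionally an iteration cap $T$
>
> **Initialization:** $\Omega_0=\emptyset$, $x^0=0$
>
> **for** $t=0,1,2,\dots$ **do**
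> 1. Form the proxy $g^t=\frac1mA^T(y-h(ADx^t))$. If $g^t=0$ or $t=T$, return $\hat x=x^t$, $\hat u=\Phi\hat x_1$ and $\hat v=\Psi\hat x_2$.
> 2. In each dictionary, select an atom $d_i$ maximizing $|\langle d_i,g^t\rangle|$.
> 3. Add both indices to $\Omega_t$ to obtain $\Omega_{t+1}$.
> 4. Let $x^{t+1}$ minimize $F(Dc)$ over all $c$ supported on $\Omega_{t+1}$.

**Remark.** Step 2 follows the text of [1], whose pseudocode prints a minimum in place of the maximum. Ties in Steps 2 and 4 may be broken arbitrarily. We do not use the convergence results stated in [1].

## 3. THEORETICAL ANALYSIS OF UNMIXMP

We first state the two recovery guarantees.

**Theorem 1** (Recovery up to the uniqueness limit). *Under direct observation, if $k+s<K_*$, then Algorithm 1 without a cap stops after at most $k+s$ iterations and returns $\hat x=x$.*

The algorithm needs no knowledge of $k$, $s$, $\mu$ or $\nu$. The proof also applies verbatim to complex dictionaries, with least squares in Step 4.

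**Theorem 2** (Sample complexity). *Let $h$ be nondecreasing, nonconstant and Lipschitz, and let $A$ have independent $\mathcal N(0,1)$ entries. Fix a mixture $z\ne0$, a number $0<\epsilon<1$ and an integer $K$ with $k+s\le K\le(1-\epsilon)K_*$. There is a constant $C$, depending only on $h$ and $\|z\|$, with the following property. If*

$$m\ge C\left(1+\frac{\sigma^2}{\|z\|^2}\right)\frac{K\log M}{\epsilon^3}, \tag{3}$$

*then with probability at least $1-M^{-K}$, Algorithm 1 with $T=\lfloor(1+\epsilon/2)K\rfloor$ is well defined and*

$$\|\hat u-u\|+\|\hat v-v\|\le\frac{C\sigma}{\epsilon^2}\sqrt{\frac{K\log M}{m}}. \tag{4}$$

*When $\sigma=0$, recovery is exact and the algorithm stops within $T$ iterations even without the cap. For the identity and for ReLU, $C$ is an absolute constant.*

For two orthonormal bases, $M=2N$ and $K\le\sqrt N$, so (3) has the order $K\log(N/K)$ found in [1], [2]. The Gram matrix of $2K$ atoms may now have condition number $(2-\epsilon)/\epsilon$, far outside the range of those analyses. Theorem 2 concerns a fixed mixture and is not uniform over all mixtures.

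Both proofs show that a wrong selection in one dictionary is paid for by a correct selection in the other. The following quantity keeps the account.

**Definition 2.** The *load* and the *residual* of an active set $\Omega$ are

$$\operatorname{load}(\Omega)=|\Omega|+2|\Lambda\setminus\Omega|,\qquad r_\Omega=\mathcal P^\perp_{\operatorname{span}D_\Omega}z.$$

Iteration $t$ is a *miss* if neither selected index lies in $\Lambda\setminus\Omega_t$.

Selecting an index of $\Lambda\setminus\Omega$ lowers the load by one, and any other selection raises it by at most one. Hence, if $|\Lambda|\le K$ and $b_t$ of the first $t$ iterations are misses,

$$|\Lambda\cup\Omega_t|\le\operatorname{load}(\Omega_t)\le2(K+b_t),\qquad|\Lambda\setminus\Omega_t|\le K+b_t-t. \tag{5}$$

**Lemma 1** (Conditioning). *If $0\le\epsilon\le1$ and $c$ has at most $2(1-\epsilon)K_*$ nonzero entries, then $\epsilon\|c\|^2\le\|Dc\|^2\le2\|c\|^2$.*

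*Proof.* Let $X_1,X_2$ be the $\ell_1$ norms of the two blocks of $c$. Since $\nu\le\mu$,

$$\left|\|Dc\|^2-\|c\|^2\right|\le\nu(X_1^2+X_2^2-\|c\|^2)+2\mu X_1X_2\le\tfrac{\mu+\nu}2\|c\|_1^2-\nu\|c\|^2.$$

By Cauchy–Schwarz, $\|c\|_1^2\le2(1-\epsilon)K_*\|c\|^2$. The right side is therefore at most $(1-\epsilon)\|c\|^2$. ∎

**Lemma 2** (Selection step). *Suppose that $|\Lambda|\le K$ and $\operatorname{load}(\Omega)\le2(1-\epsilon)K_*$, with $\epsilon>0$. Given $\xi\in\mathbb R^N$, let $\phi$ and $\psi$ be the atoms that Step 2 selects for the proxy $r_\Omega+\xi$, and put $\tau=\max(|\langle\phi,\xi\rangle|,|\langle\psi,\xi\rangle|)$. If neither atom is indexed by $\Lambda\setminus\Omega$, then*

$$\|r_\Omega\|\le\frac5\epsilon\left(\|D_\Lambda^T\xi\|+\sqrt K\,\tau\right).$$

*Proof.* Let $U=\Lambda\setminus\Omega$ and $r=r_\Omega$. Write $r=Dc$ with $c$ supported on $\Omega\cup U$. Let $X_1,X_2$ be the $\ell_1$ norms of the blocks of $c$. We may assume $Z=X_1+X_2>0$. Define

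$$E_1=\nu X_1+\mu X_2,\qquad E_2=\mu X_1+\nu X_2.$$

Every atom $d_i$ of dictionary $l\in\{1,2\}$ satisfies

$$|\langle d_i,r\rangle-c_i|\le E_l-\nu|c_i|. \tag{6}$$

If $i\notin U$, then either $i\in\Omega$ and $\langle d_i,r\rangle=0$, or $c_i=0$. In both cases $|\langle d_i,r\rangle|\le E_l$. This applies to the two selected atoms. Comparing an atom of $U$ with the atom selected from its own dictionary gives

$$|\langle d_i,r\rangle|\le E_l+\delta_i,\qquad\delta_i=|\langle d_i,\xi\rangle|+\tau\qquad(i\in U). \tag{7}$$

By (6), $(1+\nu)|c_i|$ is at most $E_l$ for $i\in\Omega$, and at most $2E_l+\delta_i$ for $i\in U$. Let $n_l$ be the contribution of dictionary $l$ to the load, and let $U_l$ be its part of $U$. Summing over that dictionary,

$$(1+\nu)X_l\le n_lE_l+\sum_{i\in U_l}\delta_i.$$

Multiply the inequality for $l=1$ by $E_2$, multiply the one for $l=2$ by $E_1$, and add:

$$(1+\nu)(X_1E_2+X_2E_1)\le\operatorname{load}(\Omega)\,E_1E_2+(E_1+E_2)\|\delta\|_1. \tag{8}$$

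Here $E_1+E_2=(\mu+\nu)Z$, so $E_1E_2\le(\mu+\nu)^2Z^2/4$. Also

$$X_1E_2+X_2E_1=\mu(X_1^2+X_2^2)+2\nu X_1X_2\ge\tfrac{\mu+\nu}2Z^2.$$

Substituting these bounds and the hypothesis on the load into (8) yields

$$\epsilon(1+\nu)Z\le2\|\delta\|_1\le2\sqrt{|U|}\,\|\delta\|.$$

Since $E_l\le\mu Z$, we have

$$\|r\|^2\le\sum_{i\in U}|c_i|\,|\langle d_i,r\rangle|\le\sum_{i\in U}(2\mu Z+\delta_i)^2.$$

Finally $\mu|U|\le\mu K_*\le1+\nu$, so

$$\|r\|\le2\mu Z\sqrt{|U|}+\|\delta\|\le(4/\epsilon+1)\|\delta\|.$$

The definition of $\delta$ in (7) gives the claim. ∎

*Proof of Theorem 1.* Put $K=k+s$ and $\epsilon=1-K/K_*$. Under direct observation, Step 4 is an orthogonal projection, so $g^t=r_{\Omega_t}/N$.

Suppose there has been no miss before iteration $t$. By (5), the load is at most $2K=2(1-\epsilon)K_*$. If $g^t\ne0$, Lemma 2 with $\xi=0$ shows that iteration $t$ is not a miss either. So no miss occurs, and by (5) the algorithm stops at some $t\le K$ with $Dx^t=z$. The vector $x^t-x$ has at most $2K$ nonzero entries, and Lemma 1 shows that it vanishes. ∎

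We turn to Theorem 2. Divide $x,y,e$ by $\|z\|$ and replace $h$ by $h(\|z\|\,\cdot)/\|z\|$. This only rescales the iterates, and it leaves the identity and ReLU unchanged. We may therefore assume $\|z\|=1$. Let $L$ be the Lipschitz constant of $h$. Constants below depend only on $h$. Define

$$W_\Omega=\operatorname{span}(z,D_\Omega),\qquad Q(\Delta)=\tfrac1m\langle h(Az)-h(Az-A\Delta),A\Delta\rangle.$$

Every active set has at most $2T\le3K$ elements.

**Lemma 3** (Random design). *There are constants $\ell,C'>0$ such that, under (3), the following holds with probability at least $1-\frac12M^{-K}$. With $\omega=C'\sigma\sqrt{K\log M/m}$, for all $|\Omega|\le3K$ and $\Delta\in W_\Omega$,*

$$\|e\|\le2\sigma\sqrt m,\qquad\|A\Delta\|\le2\sqrt m\|\Delta\|,\qquad|\langle e,A\Delta\rangle|\le m\omega\|\Delta\|, \tag{9}$$

$$Q(\Delta)\ge\ell\|\Delta\|\min(\|\Delta\|,1). \tag{10}$$

*Proof.* There are at most $(M+1)^{3K}$ subspaces $W=W_\Omega$, each of dimension at most $4K$. A standard Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $2\exp(-ct^2)$ [16, Sec. 7.3]. Apply this to the restriction of $A$ to $W$ and, if $\sigma>0$, to $e/\sigma$ and $\mathcal P_WA^Te/\|e\|$. A union bound gives (9).

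Since $h$ is Lipschitz, nondecreasing and nonconstant, $h'>0$ on a set of positive measure. At each point $t$ of that set, monotonicity gives

$$\inf_{0<|t'-t|\le1}\frac{h(t')-h(t)}{t'-t}>0.$$

Hence this infimum is at least some $\ell_0>0$ on a set $G$ of standard Gaussian measure $p>0$. By Hoeffding's inequality, at least $3pm/4$ rows satisfy $a_j^Tz\in G$, except with probability $\exp(-p^2m/8)$.

For fixed $W$, consider the slabs $\{a:|a^T\Delta|\le p\|\Delta\|/4\}$ with $0\ne\Delta\in W$. Each has Gaussian measure at most $p/4$, and they form a class of VC dimension $\mathcal O(K)$. The largest deviation of their empirical frequencies from their probabilities thus has mean $\mathcal O(\sqrt{K/m})$ [16, Sec. 8.3]. By (3) and the bounded differences inequality, every such slab contains at most $pm/2$ rows, except with probability $\exp(-cp^2m)$. Condition (3) permits a union bound over $W$.

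Consequently, for each $\Delta$, at least $pm/4$ rows satisfy both $a_j^Tz\in G$ and $|a_j^T\Delta|\ge p\|\Delta\|/4$. Each such row contributes at least $\ell_0|a_j^T\Delta|\min(|a_j^T\Delta|,1)$ to $mQ(\Delta)$. The other contributions are nonnegative. This proves (10) with $\ell=\ell_0(p/4)^3$. ∎

By (3), we may assume $\omega\le\ell/2$. Given a minimizer $w$ of $F$ on $\operatorname{span}D_\Omega$, set

$$\rho_\Omega=y-h(Aw),\qquad\zeta_\Omega=\mathcal P_{W_\Omega}^\perp A^T\rho_\Omega/\|\rho_\Omega\|.$$

Put $\zeta_\Omega=0$ if $\rho_\Omega=0$ or no minimizer exists. The choice of minimizer is irrelevant. Indeed, two minimizers $w,w'$ satisfy $\langle h(Aw)-h(Aw'),A(w-w')\rangle=0$, which forces $h(Aw)=h(Aw')$ by monotonicity.

The next lemma shows that, inside $W_\Omega$, the nonlinear proxy points exactly along the linear residual.

**Lemma 4** (Update step). *On the event of Lemma 3, let $|\Omega|\le3K$ and $r=r_\Omega$. Then $F$ attains its minimum on $V=\operatorname{span}D_\Omega$, and every minimizer $w$ satisfies*

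$$\ell\min(\|w-z\|,1)\le4(L\|r\|+\omega). \tag{11}$$

*If $\|r\|>2\omega/\ell$, then the proxy $g=A^T\rho_\Omega/m$ is nonzero, and*

$$g=\gamma(r+\theta\zeta_\Omega)\quad\text{with}\quad\gamma>0,\quad0\le\theta\le\frac{2\sqrt{L/\ell}\,\|r\|+4\sigma/\ell}{\sqrt m}. \tag{12}$$

*Proof.* For every $\Delta\in W_\Omega$,

$$\langle-\nabla F(z-\Delta),\Delta\rangle=Q(\Delta)+\tfrac1m\langle e,A\Delta\rangle\ge Q(\Delta)-\omega\|\Delta\|.$$

This is at least $\ell\|\Delta\|/2$ when $\|\Delta\|\ge1$. So $F$ is coercive on $W_\Omega$ and has a minimizer $w$ on $V$.

Take $\Delta=z-w$ and $Q=Q(\Delta)$. Then $g\perp V$, $\Delta-r\in V$ and $\|r\|\le\min(\|\Delta\|,1)$. It follows that

$$\langle g,r\rangle=\langle g,\Delta\rangle\ge Q-\omega\|\Delta\|. \tag{13}$$

Since $h$ is nondecreasing and $L$-Lipschitz, $\|\rho_\Omega-e\|^2\le LmQ$. With (9), this gives

$$\langle g,r\rangle\le2\sqrt{LQ}\,\|r\|+\omega\|r\|\le Q/2+2L\|r\|^2+\omega\|r\|.$$

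Combining this with (13) yields $Q\le4(L\|r\|+\omega)\|\Delta\|$. Now (11) follows from (10).

Suppose $\|r\|>2\omega/\ell$. By (10), $Q\ge\ell\|\Delta\|\|r\|$, so $Q\ge2\omega\|\Delta\|$ and $Q\ge\ell\|r\|^2$. The space $W_\Omega$ is the orthogonal sum of $V$ and the line through $r$. Hence $\mathcal P_{W_\Omega}g=\gamma r$, and (13) gives $\gamma\ge Q/(2\|r\|^2)>0$. The identity in (12) then holds with

$$\theta=\frac{\|\rho_\Omega\|}{m\gamma}\le\frac{2\|r\|^2(\sqrt{LQ}+2\sigma)}{\sqrt m\,Q}.$$

Using $Q\ge\ell\|r\|^2$ completes the proof. ∎

A union bound over active sets is too weak to rule out a miss at every iteration with only $K\log M$ measurements. We instead bound the total perturbation along every possible run.

**Lemma 5** (All paths). *There is an absolute constant $C_0$ such that both statements below hold with probability at least $1-\frac12M^{-K}$.*

*(a) For every $|\Omega|\le3K$, we have $\|D_\Lambda^T\zeta_\Omega\|^2\le C_0K\log M$.*

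*(b) For every sequence of atom pairs $(\phi_t,\psi_t)_{0\le t<T}$, with $\Omega_t$ indexing the first $t$ pairs,*

$$\sum_{t<T}\chi_t\le C_0K\log M,\qquad\text{where }\chi_t=\langle\phi_t,\zeta_{\Omega_t}\rangle^2+\langle\psi_t,\zeta_{\Omega_t}\rangle^2.$$

*Proof.* Fix $\Omega$, and let $\mathcal F_\Omega$ be the $\sigma$-field generated by $e$ and $A\mathcal P_{W_\Omega}$. The vector $\rho_\Omega$ is $\mathcal F_\Omega$-measurable, while $A\mathcal P^\perp_{W_\Omega}$ is independent of $\mathcal F_\Omega$. Conditionally on $\mathcal F_\Omega$, the vector $\zeta_\Omega$ is therefore centered Gaussian with covariance at most $I$.

A centered Gaussian $Y$ of variance at most one has $\mathbb E\exp(Y^2/4)\le\sqrt2$. By Lemma 1, $D_\Lambda$ has operator norm at most $\sqrt2$. Hence

$$\mathbb E\exp(\|D_\Lambda^T\zeta_\Omega\|^2/8)\le2^{K/2}.$$

Next fix a sequence of pairs. The $\sigma$-fields $\mathcal F_{\Omega_t}$ increase, and Cauchy–Schwarz gives $\mathbb E[\exp(\chi_t/8)\mid\mathcal F_{\Omega_t}]\le\sqrt2$. The vectors $\mathcal P^\perp_{W_{\Omega_t}}\phi_t$ and $\mathcal P^\perp_{W_{\Omega_t}}\psi_t$ lie in $W_{\Omega_{t+1}}$, so $\chi_t$ is $\mathcal F_{\Omega_{t+1}}$-measurable. Successive conditioning gives

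$$\mathbb E\exp\Big(\sum_{t<T}\chi_t/8\Big)\le2^{T/2}.$$

Apply Markov's inequality, and take a union bound over at most $(M+1)^{3K}$ sets and $M^{3K}$ sequences. ∎

*Proof of Theorem 2.* We work on the events of Lemmas 3 and 5. Let $\eta=\sqrt{K\log M/(\epsilon^3m)}$. A large constant in (3) makes $(1+\sigma)\eta$ as small as required.

Call iteration $t$ *loud* if $\chi_t>2C_0\epsilon^{-1}\log M$. Lemma 5(b) applies to the actual run, extended arbitrarily if it stops early. So at most $\lfloor\epsilon K/2\rfloor=T-K$ iterations are loud. Note also that $T\le(1-\epsilon/2)K_*$.

Suppose that iteration $t$ is a miss and is not loud, that $\operatorname{load}(\Omega_t)\le2T$, and that $r=r_{\Omega_t}$ has norm above $2\omega/\ell$. By (12), we may apply Lemma 2 with $\epsilon/2$ and $\xi=\theta\zeta_{\Omega_t}$. This gives

$$\|r\|\le\frac{10\,\theta}\epsilon\left(1+\sqrt{2/\epsilon}\right)\sqrt{C_0K\log M}\le C_1\eta(\|r\|+\sigma).$$

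We may assume $C_1\eta\le\frac12$, so $\|r\|\le2C_1\eta\sigma$. Define

$$\varrho=\max(2C_1\eta\sigma,\,2\omega/\ell)=\mathcal O(\eta\sigma).$$

We have shown that, while the load is at most $2T$ and the residual norm exceeds $\varrho$, every miss is loud. By Lemma 4, the proxy is also nonzero during this time.

Let $t_0$ be the first time with $\|r_{\Omega_{t_0}}\|\le\varrho$. Induction using (5) shows that, for all $t\le\min(t_0,T)$,

$$b_t\le T-K,\qquad\operatorname{load}(\Omega_t)\le2T,\qquad|\Lambda\setminus\Omega_t|\le T-t.$$

The last inequality forces $t_0\le T$. The algorithm stops at a time between $t_0$ and $T$, and residual norms never increase. Since $\eta\sigma$ is small, (11) gives $\|D\hat x-z\|=\mathcal O(\eta\sigma)$.

Choose $x'$ supported on $\Omega_{t_0}$ with $Dx'=z-r_{\Omega_{t_0}}$. The vector $x-x'$ is supported on $\Lambda\cup\Omega_{t_0}$, and $x'-\hat x$ is supported on the final active set. Each has at most $2T$ nonzero entries, and $D$ maps each to a vector of norm $\mathcal O(\eta\sigma)$. By Lemma 1, both have norm $\mathcal O(\eta\sigma/\sqrt\epsilon)$. Applying the upper bound of Lemma 1 to their blocks proves (4).

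If $\sigma=0$, then $r_{\Omega_{t_0}}=0$, and (11) gives $Dx^{t_0}=z$. Thus $g^{t_0}=0$ and the algorithm stops by itself. ∎

## 4. COMPARISON WITH OTHER METHODS

We compare UnmixMP with its natural competitors on explicit examples built from the identity and Hadamard bases. Let $N$ be a power of two and index coordinates by $\mathbb F_2^{\log_2N}$. Let $\phi_i$ be the standard basis vectors, and let $\psi_j(i)=-(-1)^{i\cdot j}/\sqrt N$. Then $\mu=1/\sqrt N$. Every subspace $H$ satisfies the Dirac comb identity

$$\sum_{i\in H}\phi_i+\frac{|H|}{\sqrt N}\sum_{j\in H^\perp}\psi_j=0. \tag{14}$$

When $|H|=\sqrt N$, this gives a signal with two decompositions of exactly $1/\mu$ atoms. This classical example shows that no method can improve the threshold of Theorem 1 for all pairs of bases. The next two results show that standard methods stop earlier.

**Theorem 3** (Convex penalties). *Let $N$ be an odd power of two, $\mu=1/\sqrt N$ and $K=\lceil(\sqrt2-\frac12)/\mu\rceil$. For every convex function $R:\mathbb R^{2N}\to\mathbb R$, there are a pair $D$ of orthonormal bases with coherence $\mu$ and a $K$-sparse vector $x$ that is not the unique minimizer of $R(c)$ subject to $Dc=Dx$.*

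For $N\ge128$ we have $K<1/\mu$, so UnmixMP recovers this vector. Theorem 3 extends the $\ell_1$ result of [4] to all convex penalties. It does not cover penalties tuned to the particular bases or to the split $(k,s)$, or procedures that solve several programs and compare the answers.

*Proof.* Write $N=2s^2$ and take $|H|=2s$, so that $|H^\perp|=s$. Let $k=\lceil(1-1/\sqrt2)s\rceil$, which gives $k+s=K$. Choose $S\subseteq H$ and $S'\subseteq H^\perp$, both of size $k$. By (14), the distinct vectors

$$x=(\mathbf 1_S,\ \sqrt2\,\mathbf 1_{H^\perp}+\mathbf 1_{S'}),\qquad x'=(-\mathbf 1_{H\setminus S},\ \mathbf 1_{S'})$$

represent the same signal, and $x$ is $K$-sparse.

The block $x_2'$ is a permutation of $x_1$. The nonzero entries of $x_1'$ have modulus one, those of $x_2$ exceed one, and

$$\|x_1'\|_1=2s-k\le\sqrt2s+k=\|x_2\|_1.$$

So, for every $j$, the $j$ largest moduli in $x_1'$ sum to at most the $j$ largest in $x_2$. By rearrangement and summation by parts, any linear functional takes a value at $x_1'$ no larger than its maximum over the signed permutations of $x_2$. Therefore $x_1'$ lies in their convex hull.

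Let $\mathcal G$ be the finite group generated by signed permutations within each block and by the exchange of the blocks. We have shown that $x'\in\operatorname{conv}(\mathcal Gx)$. Choose $\pi\in\mathcal G$ maximizing $R(\pi x)$. Convexity gives $R(\pi x')\le R(\pi x)$. The matrix $D\pi^{-1}$ is again a pair of orthonormal bases with coherence $\mu$, and it maps $\pi x$ and $\pi x'$ to the same signal. ∎

One might attribute Theorem 1 to the larger number of selected atoms. To test this, consider generalized OMP [12]. It selects the $q$ atoms of $D$ most correlated with the least-squares residual, regardless of their dictionary. The case $q=1$ is OMP.

**Theorem 4** (Pooled selection). *Fix $q\ge1$ and $\lambda>\sqrt2-\frac12$. For every sufficiently large even power of two $N$, the identity–Hadamard pair admits a vector $x$ with at most $\lambda/\mu$ nonzero entries that generalized OMP never identifies from $z=Dx$. That is, at no iteration is $x$ the unique least-squares solution on the active set.*

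*Proof.* Fix dyadic rationals $\kappa,\kappa'\in(0,1)$ with

$$\kappa>\tfrac1{\sqrt2}-\tfrac12,\qquad\kappa'>\tfrac1{\sqrt2},\qquad\kappa+\kappa'\le\lambda.$$

Then $\sqrt2\kappa+\kappa'>1$. Let $n=\sqrt N=|H|=|H^\perp|$. Choose $S\subset H$ and $S'\subset H^\perp$ of sizes $\kappa n$ and $\kappa'n$, and put $x=(\sqrt2\,\mathbf 1_S,\mathbf 1_{S'})$. Call the atoms $\phi_i$ with $i\in H\setminus S$ and $\psi_j$ with $j\in H^\perp\setminus S'$ *decoys*.

Suppose the active set consists of $pn$ decoys from $\Phi$ and $p'n$ decoys from $\Psi$. Write the residual as $r=\Phi\alpha+\Psi\beta$, where $(\alpha,\beta)$ agrees with $x$ outside the active set. Put $\bar\alpha=\frac1n\sum_i\alpha_i$ and $\bar\beta=\frac1n\sum_j\beta_j$. For $i\in H$ and $j\in H^\perp$,

$$\langle\phi_i,r\rangle=\alpha_i-\bar\beta,\qquad\langle\psi_j,r\rangle=\beta_j-\bar\alpha.$$

Orthogonality forces $\alpha_i=\bar\beta$ and $\beta_j=\bar\alpha$ on the active decoys. Hence

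$$\bar\alpha=\sqrt2\kappa+p\bar\beta,\qquad\bar\beta=\kappa'+p'\bar\alpha. \tag{15}$$

The solution of (15) is positive and nondecreasing in $p$ and $p'$. At the largest values, $p=1-\kappa$ and $p'=1-\kappa'$, it satisfies

$$\sqrt2-\bar\beta=\frac{\kappa'(\sqrt2-1)}{1-(1-\kappa)(1-\kappa')},\qquad\sqrt2-\bar\alpha=(1-\kappa)(\sqrt2-\bar\beta).$$

So for all admissible $p,p'$,

$$\sqrt2\kappa\le\bar\alpha\le\sqrt2,\qquad\kappa'\le\bar\beta\le\sqrt2-\kappa'(\sqrt2-1).$$

Inactive decoys have absolute correlation $\bar\beta$ in $\Phi$ and $\bar\alpha$ in $\Psi$. Every atom that is not a decoy has absolute correlation strictly below $\bar\beta$:

- On $S$, it is $\sqrt2-\bar\beta<\bar\beta$.
- On $S'$, it is $|1-\bar\alpha|$. Here $1-\bar\alpha<\kappa'\le\bar\beta$ and $\bar\alpha-1\le\sqrt2-1<\bar\beta$.
- For $\phi_i$ with $i\notin H$, or $\psi_j$ with $j\notin H^\perp$, the correlation averages $n$ numbers in $[0,\sqrt2]$ with equally many plus and minus signs. Its modulus is at most $1/\sqrt2<\bar\beta$.

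If at least $q$ decoys of $\Phi$ are inactive, the next $q$ selections are therefore decoys. Otherwise $p>1-\kappa-q/n$, and (15) gives

$$\bar\alpha-\bar\beta\ge\kappa\kappa'(\sqrt2-1)-\sqrt2\,q/n>0$$

for large $n$. In that case every inactive decoy outranks every other atom.

Thus no atom of $x$ is active unless all the decoys are. Any active set containing the support of $x$ then contains all the atoms in (14), and these are linearly dependent. ∎

Table 1 collects the thresholds.

| Method | Threshold for $\mu(k+s)$ | Source |
|---|---|---|
| Best convex penalty fixed in advance | $\sqrt2-\frac12$ | [3], Theorem 3 |
| OMP, any number of iterations | $\sqrt2-\frac12$ | [5], Theorem 4 |
| Generalized OMP, any fixed $q$ | at most $\sqrt2-\frac12$ | Theorem 4 |
| **UnmixMP** | $\mathbf 1$ | Theorem 1 |
| Any method | at most $1$ | Eq. (14) |

**Table 1.** Worst-case thresholds over pairs of orthonormal bases, under direct observation.

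## 5. CONCLUSION

Selecting one atom from each dictionary lets a greedy pursuit separate signals all the way to the coherence limit for uniqueness. Below that limit, under direct observation, the two selections cannot both be wrong, and each correct atom offsets one wrong atom. Fixed convex penalties and pooled selection stop at $0.914$ of the limit. The recovery guarantee persists, up to an arbitrarily small relative loss, under noisy nonlinear compressive observation. Two questions remain open here: whether Theorem 2 holds uniformly over all mixtures for ReLU measurements, and which selection rule reaches the uniqueness limit for three or more dictionaries.
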